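# Minimizing General Losses via Reduction to Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which losses can be minimized by reduction to binary classification. For every continuous loss on compact spaces, we give an exact formula for the best ratio between its regret and the average regret of the classifiers. For convex Lipschitz losses in $d$ dimensions, the worst normalized ratio is exactly Grothendieck's constant of order $d$. It is 1 on the line and below 1.783 in every dimension. A polynomial-time reduction also achieves a dimension-free ratio. We then prove a converse: a loss has a reduction valid for every hypothesis class through a fixed output code if and only if it has tight Euclidean convex relaxations, and their size determines the best ratio up to a universal factor. Ordinary regret reductions correspond in the same way to local convex relaxations.

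## 1 Introduction

A learning reduction turns a prediction problem with loss $\ell$ into binary classification problems, and assembles the learned classifiers into a predictor. The guarantee one hopes for is linear: average binary regret $r$ should give regret at most $Cr$ under $\ell$, with $C$ independent of the size of the problem. The Quanting reduction of Langford, Oliveira and Zadrozny [19] achieves $C=1$ for quantile regression.

However, such guarantees have been found one loss at a time, and three general questions remain.

1. Which losses have a linear reduction, and with what constant? To rule one out, we must defeat every way of choosing binary problems, including adaptive ones.

2. Does the constant have to grow with the dimension of the prediction? Quanting relies on the ordering of the line.

3. When does a reduction respect the hypothesis class? Regret is usually measured against the Bayes classifier, so a reduction may create problems that no available classifier solves well. Beygelzimer et al. [3] ask whether there is a theory of reductions that respect the representation.

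The proof in [19] contains a clue to all three. It shows that the quantile loss of the output is at most the weighted error of the classifiers. It also shows that the threshold classifiers $I(t\le h(x))$ have weighted error equal to the quantile loss of $h$, for *every* $h$. So Quanting respects every hypothesis class, and it does so because the weighted error is a convex relaxation of the quantile loss with no gap.

This paper shows that this mechanism is both general and necessary. Theorem 1 gives the exact optimal ratio of any loss. Theorem 2 reduces every convex Lipschitz loss to classification with a sharp, dimension-free constant. Theorem 3 shows that every linear reduction can be replaced, at a cost of a universal factor, by one that comes from convex relaxation.

As applications, we obtain constant ratios for geometric quantiles, the $F_1$ and Jaccard losses, and geodesically convex losses at any curvature. We show that no constant ratio exists for the longest common subsequence loss. We also show that, for $3\times3$ covariance estimation, using a fixed output code costs an exponential factor.

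## 2 Basic Details

Predictions lie in $A$ and labels in $Y$. Both are compact metric spaces, possibly finite, and the loss $\ell:A\times Y\to\mathbb R$ is continuous. All maps are measurable. Given a distribution $D$ on $X\times Y$, we write $\ell(h)=E_D\,\ell(h(x),y)$, averaging also over any randomness in $h$.

A *binary problem* is a pair $b:Y\to[0,1]$, $\theta\in[0,1]$. The example $(x,y)$ is labeled positive with probability $b(y)$. Positive examples have weight $1-\theta$ and negative examples have weight $\theta$. Quanting for the $q$-quantile uses $b(y)=I(y\ge t)$ and $\theta=1-q$. The weighted error of a possibly randomized classifier $c:X\to[0,1]$ is
$$e(c)=E\big[(1-\theta)b(y)(1-c(x))+\theta(1-b(y))c(x)\big],$$
so that
$$e(c)-e(c')=E\big[(b(y)-\theta)(c'(x)-c(x))\big].\tag{1}$$

A *reduction* poses $N$ problems in order and receives classifiers $c_1,\dots,c_N:X\to\{0,1\}$. The pair $(b_i,\theta_i)$ used at $x$ may depend on $c_1(x),\dots,c_{i-1}(x)$, and (1) still holds for the resulting error $e_i$. The output $Q(x)$ is a distribution on $A$ determined by the $N$ bits $c_i(x)$. The problems are averaged with fixed weights $\lambda_i\ge0$ that sum to 1.

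**Definition 1** *(Regret transforms) A reduction is a $(C,\varepsilon)$ Bayes transform if, for all $D$, all classifiers $c_i$ and all $h:X\to A$,*
$$\ell(Q)-\ell(h)\le C\sum_i\lambda_i\Big[e_i(c_i)-\inf_{c'}e_i(c')\Big]+\varepsilon .$$
*It is a $(C,\varepsilon)$ coded transform if there are fixed maps $\phi_i:A\to[0,1]$, called the code, such that for all $D$, $c_i$ and $h$,*
$$\ell(Q)-\ell(h)\le C\sum_i\lambda_i\big[e_i(c_i)-e_i(\phi_i\circ h)\big]+\varepsilon .$$
*The ratios $C_{\rm Bayes}(\ell)$ and $C_{\rm code}(\ell)$ are the infima of those $C\ge0$ for which such transforms exist for every $\varepsilon>0$.*

The term $\varepsilon$ plays the role of the mesh error in Quanting. We can always increase $C$ by adding a trivial problem with $b\equiv\theta$. Clearly $C_{\rm Bayes}\le C_{\rm code}$. A coded transform says that, to compete with any class $H$, it is enough for the $i$th classifier to compete with $\{\phi_i\circ h:h\in H\}$.

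Our normalization is that of [19]. Any problem with weights at most 1 has a signed weight $w(y)\in[-1,1]$, and its regret is twice that of $b=(1+w)/2$, $\theta=1/2$. Allowing all such problems therefore changes the ratios by at most a factor of 2. Upper bounds on $C_{\rm Bayes}$ pass to unweighted classification by rejection sampling [24]. Our lower bounds concern the weighted regret defined above, which is not divided by the mean weight.

We will sometimes *round to precision $\eta$*. This means choosing finite sets $A_0\subseteq A$, $Y_0\subseteq Y$ and maps $a\mapsto\hat a\in A_0$, $y\mapsto\hat y\in Y_0$ so that rounding either or both arguments changes $\ell$ by at most $\eta$.

### 2.1 Information

Let $\pi$ be a joint distribution of a prediction $a$ and a label $y$. The advantage of $a$ over the best constant prediction is
$$V(\pi)=\min_{a'\in A}E_\pi\ell(a',y)-E_\pi\ell(a,y).$$
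For $\phi:A\to[0,1]$, put
$$\alpha(\pi,\phi)=\sup_{b:Y\to[0,1]}\mathrm{Cov}_\pi(\phi(a),b(y))=\tfrac12E\big|E[\phi(a)\mid y]-E\phi(a)\big|.\tag{2}$$
Then $\alpha(\pi)=\sup_\phi\alpha(\pi,\phi)$ is the classical strong mixing coefficient of $a$ and $y$.

### 2.2 Relaxation

Write $|\cdot|$ for the Euclidean norm. A *convex problem* consists of a compact convex set $Z\subset\mathbb R^d$ lying in a ball of radius $R$, and a continuous $L:\mathbb R^d\times Y\to\mathbb R$ that is convex and $G$-Lipschitz in its first argument. Its predictions are the points of $Z$, and its *size* is $4RG$. The median problem, with $L=|y-z|/2$ on $[0,1]$, has size 1.

**Definition 2** *(Convex relaxation) A relaxation of $\ell$ is a convex problem, in any dimension, together with a map $\Phi:A\to Z$ such that $L(\Phi(a),y)\le\ell(a,y)$ for all $a,y$. Its gap at a label distribution $p$ is*
$$\min_{a\in A}E_p\ell(a,y)-\min_{z\in Z}E_pL(z,y).$$
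*Let $\rho(\ell)$ be the infimum of those $s$ such that, for every $\varepsilon>0$, some relaxation of size at most $s$ has gap at most $\varepsilon$ at every $p$. Define $\rho_{\rm loc}(\ell)$ in the same way, but allow the relaxation to depend on $p$.*

## 3 An Algorithm

In this section we reduce a convex problem to classification. After translating and rescaling, we may assume that $G=1$ and that $Z$ lies in the unit ball $B\subset\mathbb R^d$.

We first need a substitute for the thresholds of Quanting. For a finite probability space $(\Omega,\mu)$, write $[f,f']=\sum_\omega\mu_\omega f_\omega f'_\omega$. A *$K$-factorization* consists of such a space, a subspace $S\subseteq\mathbb R^\Omega$, a linear map $m:S\to\mathbb R^d$, and maps
$$\psi:B\to\Theta:=S\cap[-1,1]^\Omega,\qquad \chi:B\to[-1,1]^\Omega,$$
such that, for all $g,z\in B$ and $\vartheta\in S$,
$$m(\psi(g))=g,\qquad \langle m(\vartheta),z\rangle=K[\vartheta,\chi(z)].\tag{3}$$

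Grothendieck's constant $K_G(d)$ is the least $K$ such that
$$\sum_{i,j}M_{ij}\langle g_i,z_j\rangle\le K\|M\|,\qquad \|M\|:=\max_{\sigma_i,\tau_j=\pm1}\sum_{i,j}M_{ij}\sigma_i\tau_j,$$
for all real matrices $M$ and all $g_i,z_j\in B$. It is known that $K_G(1)=1$, $K_G(2)=\sqrt2$ and $K_G:=\sup_dK_G(d)<1.783$ [18, 21]. The following lemma puts classical facts about this inequality (see [21]) in the form we need.

**Lemma 1** *(Factorizations) A $K$-factorization exists for every $K>K_G(d)$. There is also one with $|\Omega|=3d$ and $K$ an absolute constant, in which $\psi$, $\chi$ and projection onto $\Theta$ are convex quadratic programs in $3d$ variables.*

*Proof:* Let $\gamma=\sqrt{K_G(d)/K}<1$, and choose a finite $F\subset B$ whose convex hull contains $\gamma B$. The matrix $(\langle g,z\rangle/K_G(d))_{g,z\in F}$ is a convex combination of rank-one sign matrices, since a separating hyperplane would contradict the definition of $K_G(d)$. This gives $(\Omega,\mu)$ and $\psi^0,\chi^0:F\to\{\pm1\}^\Omega$ with $\langle g,z\rangle=K_G(d)[\psi^0(g),\chi^0(z)]$.

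For $g\in B$, use a fixed triangulation to write $\gamma g$ as a convex combination of points of $F$. Let $\psi(g)$ be the same combination of the values of $\psi^0$, and define $\chi$ likewise. Then $\langle g,z\rangle=K[\psi(g),\chi(z)]$ on $B\times B$. Let $S$ be the span of $\psi(B)$. For $\vartheta\in S$ the map $z\mapsto K[\vartheta,\chi(z)]$ is linear, and this defines $m$.

For the second claim, let $\mu$ be uniform on $3d$ points. By Kashin's theorem [17, 22], there is an absolute constant $\kappa$ such that, with probability at least $3/4$, all $f$ in a uniformly random $2d$-dimensional subspace satisfy $\|f\|_{L_2(\mu)}\le\kappa\|f\|_{L_1(\mu)}$. Split $\mathbb R^\Omega$ at random into orthogonal $d$-dimensional subspaces $E_0,E_1,E_2$. With probability at least $1/2$, the inequality holds on both $E_0\oplus E_1$ and $E_0\oplus E_2$.

Let $J:\mathbb R^d\to E_0$ be an isometry. For $g\in B$, the functional $[Jg,\cdot\,]$ has norm at most $\kappa$ on $E_0\oplus E_2\subset L_1(\mu)$. By the Hahn–Banach theorem, some $f\in Jg+E_1$ has $\|f\|_\infty\le\kappa$. Take the one of least $L_2$ norm and put $\psi(g)=f/\kappa$. Define $\chi(z)\in(Jz+E_2)/\kappa$ symmetrically. Then (3) holds with $S=E_0\oplus E_1$, $m=\kappa J^*$ and $K=\kappa^2$. ∎

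The reduction keeps two quantities for each $x$: a prediction $z\in Z$ and a vector $\vartheta\in\Theta$ that sets the class weights. Below, $\Pi$ denotes nearest-point projection, taken in $L_2(\mu)$ for $\Theta$.

---

**Algorithm 1** Convex-train (importance-weighted classifier learner, training set, $K$-factorization, integer $n$)

1. For each example, set $z_1$ to the same fixed point of $Z$.
2. For $j=1,\dots,n$:

   (a) For each $(x,y)$, let $-g_j$ be the least-norm subgradient of $L(\cdot,y)$ at $z_j$, and set $\vartheta_{j,1}=0$.

   (b) For $t=1,\dots,n$:

   - For each $\omega\in\Omega$, train $c_{j,t,\omega}$ on the problem $b=(1+\psi_\omega(g_j))/2$, $\theta=(1+\vartheta_{j,t,\omega})/2$.
   - For each $x$, set $s_{j,t}=(2c_{j,t,\omega}(x)-1)_{\omega}$ and
   $$\vartheta_{j,t+1}=\Pi_\Theta\big(\vartheta_{j,t}+(s_{j,t}-\chi(z_j))/\sqrt n\big).$$

   (c) For each $x$, set $m_j=\frac1n\sum_{t=1}^n m(\vartheta_{j,t})$ and $z_{j+1}=\Pi_Z\big(z_j+2m_j/(K\sqrt n)\big)$.
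3. Return the classifiers $\{c_{j,t,\omega}\}$.

---

**Algorithm 2** Convex-test (classifiers $\{c_{j,t,\omega}\}$, test point $x$)

1. Replay the updates of $\vartheta$ and $z$ at $x$. They do not use $y$.
2. Return $Q(x)=\frac1n\sum_{j=1}^nz_j$.

---

The inner loop adjusts the class weights so that the classifiers have no advantage over the code $\chi(z_j)$ of the current prediction. The outer loop reads a descent direction from those weights. No individual classifier needs to be accurate.

## 4 Reductions Analysis

### 4.1 The optimal ratio

All of our lower bounds come from classifiers that ignore their input.

**Lemma 2** *(Constant Classifiers) A $(C,\varepsilon)$ Bayes transform implies $V(\pi)\le C\alpha(\pi)+\varepsilon$ for all $\pi$. A $(C,\varepsilon)$ coded transform implies, for all $\pi$,*
$$V(\pi)\le C\sum_i\lambda_i\,\alpha(\pi,\phi_i)+\varepsilon.\tag{4}$$

*Proof:* Take $X=A$, $D=\pi$ and $h(a)=a$. If $c_1,\dots,c_{i-1}$ are constant, then $(b_i,\theta_i)$ does not depend on $x$. Let $c_i$ be the constant $I(Eb_i\ge\theta_i)$. By (1), every $c':A\to[0,1]$ satisfies
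$$e_i(c_i)-e_i(c')=\mathrm{Cov}(c',b_i)+(Eb_i-\theta_i)(Ec'-c_i)\le\alpha(\pi,c'),$$
because the last product is nonpositive. The output $Q$ is also constant, so $\ell(Q)-\ell(h)\ge V(\pi)$. ∎

The next theorem says that this is the only obstruction.

**Theorem 1** *(Optimal Regret Transform) Let $\delta(C)=\sup_\pi\,[V(\pi)-C\alpha(\pi)]$. A $(C,\varepsilon)$ Bayes transform exists for every $\varepsilon>\delta(C)$, and for no $\varepsilon<\delta(C)$. In particular,*
$$C_{\rm Bayes}(\ell)=\inf\{C\ge0:\ V(\pi)\le C\alpha(\pi)\text{ for all }\pi\}.$$

*Proof:* Lemma 2 gives the negative statement. For the positive one, round to precision $\eta$. Separately for each $x$, run the exponential weights algorithm with one expert for each pair in $A_0\times Y_0$.

Let $\pi_i$ be its distribution in round $i$. Choose $a_i\in A$ minimizing $E_{\pi_i}\ell(a_i,y)$. Choose $f_i:A_0\to[0,1]$ and $b_i:Y_0\to[0,1]$ whose covariance under $\pi_i$ is $\alpha(\pi_i)$, and put $\theta_i=E_{\pi_i}b_i$. Pose the problem $(b_i(\hat y),\theta_i)$. After receiving $c_i$, give expert $(a,y)$ the gain
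$$u_i(a,y)=\ell(a_i,y)-\ell(a,y)-C\,(b_i(y)-\theta_i)(f_i(a)-c_i(x)).$$
The choices in round $i$ depend on $x$ only through the earlier bits, so this is a reduction. By the choice of $\theta_i$, for either value of $c_i(x)$,
$$E_{\pi_i}u_i=V(\pi_i)-C\alpha(\pi_i)\le\delta(C).$$

We have $|u_i|\le W:=\max\ell-\min\ell+C$. The regret bound for exponential weights [7, Theorem 2.2] holds for every sequence of gains. It gives, for every $(a,y)\in A_0\times Y_0$,
$$\frac1N\sum_{i=1}^Nu_i(a,y)\le\delta(C)+\xi_N,\qquad \xi_N=W\sqrt{\frac{2\ln(|A_0||Y_0|)}N}.$$
Let $Q(x)$ be uniform on $a_1,\dots,a_N$. Apply the inequality to the expert $(\widehat{h(x)},\hat y)$ and take expectations over $D$. With $c_i'(x)=f_i(\widehat{h(x)})$, equation (1) yields
$$\ell(Q)-\ell(h)\le\frac CN\sum_i\big[e_i(c_i)-e_i(c_i')\big]+\delta(C)+\xi_N+2\eta.$$
Now choose $\eta$ small and then $N$ large. ∎

### 4.2 Convex losses

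The reduction above need not be efficient, and its maps $f_i$ vary with $x$. For convex problems, Algorithms 1 and 2 remove both drawbacks.

**Theorem 2** *(Convex Regret Transform) For every convex problem in $\mathbb R^d$, Algorithms 1 and 2 form a $(4RGK,\ 6RGK/\sqrt n)$ coded transform with deterministic output. Hence*
$$C_{\rm Bayes}(L)\le C_{\rm code}(L)\le 4RG\,K_G(d).$$
*Both inequalities are equalities for $L(z,y)=-\langle z,y\rangle$ with $|z|\le R$ and $|y|\le G$.*

*Proof:* Rescale so that $R=G=1$. We use the guarantee of projected online gradient ascent [25]. On a closed convex set of diameter at most $\Delta$, with arbitrary vectors $v_t$ of norm at most $\Gamma$ and step size $\Delta/(\Gamma\sqrt n)$, the iterates $w_t$ satisfy
$$\frac1n\sum_{t=1}^n\langle v_t,w-w_t\rangle\le\frac{\Delta\Gamma}{\sqrt n}\quad\text{for every }w\text{ in the set.}\tag{5}$$

Fix $x$, $y$ and $a\in Z$. By convexity and (3), for all $j$ and $t$,
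$$\begin{aligned}L(z_j,y)-L(a,y)&\le\langle g_j,a-z_j\rangle\\
&=\langle m(\vartheta_{j,t}),a-z_j\rangle\\
&\quad+K[\psi(g_j)-\vartheta_{j,t},\,s_{j,t}-\chi(z_j)]\\
&\quad+K[\psi(g_j)-\vartheta_{j,t},\,\chi(a)-s_{j,t}].\end{aligned}$$
Average over $j$ and $t$. Equation (3) gives $|m_j|\le K$, so (5) on $Z$ bounds the average of the first term by $2K/\sqrt n$. For each $j$, the point $\psi(g_j)$ lies in $\Theta$ and does not depend on $t$. So (5) on $\Theta$, with $\Delta=\Gamma=2$, bounds the average of the second term by $4K/\sqrt n$.

Define the code $\phi_\omega=(1+\chi_\omega)/2$. The third term is exactly
$$4K\sum_\omega\mu_\omega\,(b_{j,t,\omega}(y)-\theta_{j,t,\omega})(\phi_\omega(a)-c_{j,t,\omega}(x)).$$
Put $a=h(x)$, take expectations, and use (1) and Jensen's inequality:
$$L(Q)-L(h)\le4K\sum_{j,t,\omega}\frac{\mu_\omega}{n^2}\big[e_{j,t,\omega}(c_{j,t,\omega})-e_{j,t,\omega}(\phi_\omega\circ h)\big]+\frac{6K}{\sqrt n}.$$
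Lemma 1 now gives the upper bound.

For the lower bound, take a nonzero $k\times k$ matrix $M$, scaled so that $|M_{ij}|\le1$, and vectors $g_i,z_j\in B$. Draw $i,j$ independently and uniformly, and then draw signs $\sigma,\tau$ with probability $(1+\sigma\tau M_{ij})/4$. Let $\pi$ be the law of $a=\tau z_j$ and $y=\sigma g_i$. Since $Ey=0$,
$$V(\pi)=\frac1{k^2}\sum_{i,j}M_{ij}\langle g_i,z_j\rangle.$$
For any $b$ and $\phi$ with values in $[0,1]$,
$$\mathrm{Cov}(\phi,b)=\frac1{4k^2}\sum_{i,j}M_{ij}\big(b(g_i)-b(-g_i)\big)\big(\phi(z_j)-\phi(-z_j)\big)\le\frac{\|M\|}{4k^2}.$$
Theorem 1 and the definition of $K_G(d)$ give $C_{\rm Bayes}\ge4K_G(d)$. ∎

With the second factorization of Lemma 1, the reduction has ratio $O(RG)$ and uses $O((RG/\varepsilon)^4)$ rounds of $3d$ classifiers. It runs in polynomial time, given subgradients of $L$ and projections onto $Z$.

### 4.3 The converse

We now recover a convex problem from a reduction.

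**Lemma 3** *(Codes Give Relaxations) Given $C$, weights $\lambda_i$ and maps $\phi_i:A\to[0,1]$, there is a relaxation of size $2C$ with the following property. If (4) holds for every $\pi$ with label marginal $p$, then the gap at $p$ is at most $\varepsilon$.*

*Proof:* Let $Z$ be the ball of radius $1/2$ about the origin in $\mathbb R^N$, and put
$$\Phi(a)=\big(\sqrt{\lambda_i}\,(\phi_i(a)-\tfrac12)\big)_{i\le N},\qquad L(z,y)=\inf_\beta\big\{E_\beta\ell(a,y)+C\,|z-E_\beta\Phi(a)|\big\}.$$
The infimum is over finitely supported distributions $\beta$ on $A$. The expression in braces is jointly convex in $(z,\beta)$ and $C$-Lipschitz in $z$. So $L$ is convex and $C$-Lipschitz in $z$. It is continuous in $y$ because $\ell$ is uniformly continuous. Taking $\beta$ to be a point mass gives $L(\Phi(a),y)\le\ell(a,y)$.

Fix $z\in Z$ and $\eta>0$. Choose $\beta_y$ attaining the infimum to within $\eta$. By uniform continuity, we can take it to be piecewise constant in $y$. Let $\pi$ be the law of $y\sim p$ and $a\sim\beta_y$, and write $v(y)=E[\Phi(a)\mid y]$. By (2), Cauchy–Schwarz and the triangle inequality,
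$$\sum_i\lambda_i\alpha(\pi,\phi_i)\le\tfrac12E|v-Ev|\le E|v-z|.$$
Therefore (4) gives
$$\begin{aligned}\min_{a'}E_p\ell(a',y)&=E_\pi\ell+V(\pi)\\&\le E_\pi\ell+C\,E|v-z|+\varepsilon\\&\le E_pL(z,y)+\eta+\varepsilon.\end{aligned}$$
Since $z$ and $\eta$ were arbitrary, the lemma follows. ∎

**Theorem 3** *(Reductions Equal Relaxations) For every loss,*
$$\tfrac12\rho(\ell)\le C_{\rm code}(\ell)\le K_G\,\rho(\ell),\qquad \tfrac12\rho_{\rm loc}(\ell)\le C_{\rm Bayes}(\ell)\le K_G\,\rho_{\rm loc}(\ell).$$

*Proof:* We prove the four inequalities in order. The first follows directly from Lemmas 2 and 3.

For the second, take a relaxation with gap at most $\varepsilon$ at every $p$. For each $z\in Z$,
$$\max_p\min_aE_p[\ell(a,y)-L(z,y)]\le\varepsilon.$$
The minimax theorem for continuous games on compact spaces gives a distribution $\beta_z$ on $A$ with $E_{\beta_z}\ell(a,y)\le L(z,y)+\varepsilon$ for every $y$. Run Algorithms 1 and 2 on $L$, call their output $\bar z(x)$, and predict $Q(x)=\beta_{\bar z(x)}$. Then
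$$\ell(Q)-\ell(h)\le L(\bar z)-L(\Phi\circ h)+\varepsilon.$$
Theorem 2 bounds the right side, with the code $\phi_\omega\circ\Phi$.

For the third, let $C=C_{\rm Bayes}(\ell)<\infty$, fix $p$, and round to precision $\eta$. Consider the polytope of distributions on $A_0\times Y_0$ whose label marginal is the rounding $\hat p$ of $p$. Both $V(\pi)$ and
$$\mathrm{Cov}_\pi(\phi,b)=E_\pi[\phi(a)(b(y)-E_{\hat p}b)]$$
are affine on this polytope. By Theorem 1, each of its points satisfies $V\le C\,\mathrm{Cov}(\phi,b)$ for one of the finitely many pairs of $\{0,1\}$-valued functions. By the minimax theorem, there are weights $\lambda_i$ on these pairs such that $V\le C\sum_i\lambda_i\mathrm{Cov}(\phi_i,b_i)$ on the whole polytope.

Rounding changes $V$ by at most $2\eta$. So the maps $a\mapsto\phi_i(\hat a)$ satisfy (4) with $\varepsilon=2\eta$, for all $\pi$ with marginal $p$. Lemma 3 gives a relaxation of size $2C$ with gap at most $2\eta$ at $p$.

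For the fourth, fix $\pi$ and take a relaxation of size at most $s$ with gap at most $\varepsilon$ at the label marginal of $\pi$. Let $\pi'$ be the law of $(\Phi(a),y)$, and write $V_L$ for the advantage under $L$. Theorems 1 and 2 give
$$V(\pi)\le V_L(\pi')+\varepsilon\le K_G\,s\,\alpha(\pi')+\varepsilon\le K_G\,s\,\alpha(\pi)+\varepsilon.$$
Let $\varepsilon\to0$ and apply Theorem 1. ∎

Local relaxations arise naturally from tangent spaces.

**Corollary 1** *(Geodesic Regret Transform) Let $A$ be a compact set of diameter $\Delta$ in a complete Riemannian manifold. Suppose that any two of its points are joined by a unique shortest geodesic, that this geodesic lies in $A$, and that each $\ell(\cdot,y)$ is convex along it. If $\nabla_a\ell$ is continuous with norm at most $G$, then $C_{\rm Bayes}(\ell)\le4K_G\Delta G$, whatever the dimension and curvature.*

*Proof:* Given $p$, let $a_p$ minimize $E_p\ell(\cdot,y)$. Let $\Phi(a)$ be the initial velocity of the geodesic that goes from $a_p$ to $a$ in unit time. Let $Z$ be the closed convex hull of $\Phi(A)$, and put
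$$L(z,y)=\ell(a_p,y)+\langle\nabla\ell(a_p,y),z\rangle.$$
By convexity this is a relaxation of size $4\Delta G$. Optimality of $a_p$ gives $\langle E_p\nabla\ell(a_p,y),z\rangle\ge0$ on $Z$, so the gap at $p$ is zero. Apply Theorem 3. ∎

## 5 Related Work

Linear regret reductions are known for quantiles [19], ranking [1] and multiclass classification [5], and [5] includes lower bounds for the multiclass loss. Probing [20] reduces probability estimation to classification. Ciliberto et al. [10] reduce losses with an inner product form to least squares, with a square root in the regret bound. Class-relative bounds for surrogate losses are studied in [2]. We know of no earlier formula for the optimal ratio of a general loss.

The closest algorithmic work is that of Feldman, Guzmán and Vempala [14]. They combine Kashin representations with inexact gradient methods to solve convex problems by statistical queries of dimension-free tolerance. They also use such algorithms to rule out convex relaxations. We borrow both ideas. Their oracle returns every expectation to within the tolerance, while ours returns bits that are good only on average and only relative to a comparator. The inner loop of Algorithm 1 handles this difference. Online gradient boosting [4] also linearizes a convex loss, but assumes a learner for the resulting linear losses. Our splitting of the regret into a correlation term and terms that the algorithm controls resembles the analysis of omnipredictors in [16].

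The proof of Theorem 1 is an approachability argument [6]. Feldman [13] uses multiplicative weights in a related way to characterize statistical query complexity. Edmonds et al. [12] characterize non-interactive locally private learning by a factorization norm. Bounds on Hilbert space covariances in terms of $\alpha$ are known in the mixing literature [11].

Relaxations with zero gap are close to the embeddings of Finocchiaro, Frongillo and Waggoner [15], who show that every finite loss is embedded by a polyhedral one. Theorem 3 shows that the least *size* of such a relaxation measures the cost of reducing to classification. Chornomaz et al. [9] study the opposite direction: the dimension needed to reduce classification to convex optimization.

## 6 Examples

We apply the results to four kinds of loss.

**1. Geometric quantiles.** For $|u|<1$, the multivariate quantile loss of [8] is $|y-a|+\langle u,y-a\rangle$. It is convex and 2-Lipschitz in $a$. On the unit ball, Theorem 2 gives $C_{\rm code}\le8K_G<15$ in every dimension.

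**2. Similarity losses.** Let $A=Y$ be finite and $\ell=1-k(a,y)$, where $k$ is positive semidefinite and $k(a,a)\le1$. Write $k(a,y)=\langle\Phi(a),\Phi(y)\rangle$. Then $L(z,y)=1-\langle z,\Phi(y)\rangle$ on the convex hull of $\Phi(A)$ has size 4 and zero gap. So $C_{\rm code}\le4K_G<7.2$. This covers the $F_1$ and Jaccard losses on nonempty label sets and the normalized Kendall distance on rankings, for any number of labels or items.

**3. Longest common subsequence.** Let $A=Y$ be the orderings of $n$ symbols, and let $\ell=1-\mathrm{LCS}(a,y)/n$. This is the normalized edit distance under insertions and deletions.

**Corollary 2** *(No Constant Ratio for Edit Distance) For $n\ge400$, $C_{\rm Bayes}(\ell)\ge\sqrt n/20$.*

*Proof:* Let $\eta=20/\sqrt n$, and draw $U_1,\dots,U_n,T$ independently and uniformly from $[0,1)$. Independently for each $i$, with probability $\eta$ *keep* $i$ and set $U_i'=U_i+T \bmod 1$. Otherwise draw $U'_i$ afresh. Let $y$ and $a$ list the symbols in increasing order of $U$ and $U'$, respectively.

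The kept symbols that wrap around form a common subsequence, and so do those that do not. Hence $E\,\mathrm{LCS}(a,y)\ge\eta n/2=10\sqrt n$. For fixed $a'$ and $k=\lceil4\sqrt n\rceil$,
$$\Pr[\mathrm{LCS}(a',y)\ge k]\le\binom nk\frac1{k!}\le\Big(\frac{e^2n}{k^2}\Big)^k\le2^{-k}.$$
So $E\,\mathrm{LCS}(a',y)\le5\sqrt n$, and $V(\pi)\ge5/\sqrt n$.

Both $U$ and $U'$ are uniform on the torus. The operator $f\mapsto E[f(U')\mid U]$ multiplies the Fourier character $\xi\in\mathbb Z^n$ by $\eta^{|\mathrm{supp}\,\xi|}I(\sum_i\xi_i=0)$. A nonzero $\xi$ with zero sum has at least two nonzero entries. So the operator has norm at most $\eta^2$ on functions of mean zero, and $\alpha(\pi)\le\eta^2/4=100/n$. Apply Theorem 1. ∎

**4. Covariance shape.** Let $A$ be the positive definite $3\times3$ matrices with $\det\Sigma=1$ and $\|\ln\Sigma\|_F\le3r$. Let $Y$ be the unit sphere in $\mathbb R^3$, and let $\ell(\Sigma,y)=\ln(y^\top\Sigma y)$. This is the loss behind Tyler's robust estimator, with $\Sigma$ the inverse shape matrix [23]. It shows that the two halves of Theorem 3 describe different classes of problems.

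**Corollary 3** *(The Price of a Fixed Code) For $r\ge6$, $C_{\rm Bayes}(\ell)\le43r$ and $C_{\rm code}(\ell)\ge\frac12re^{r/8}$.*

*Proof:* In the affine-invariant metric, $A$ is a ball of radius $3r$ in a Hadamard manifold, and so is geodesically convex. The geodesics are $\Sigma^{1/2}e^{tH}\Sigma^{1/2}$, with speed $\|H\|_F$. Along one of them, the loss is a constant plus $\ln(w^\top e^{tH}w)$ for a unit vector $w$. This is convex in $t$, with slope at most $\|H\|_F$ in absolute value. Corollary 1 gives $C_{\rm Bayes}\le24K_Gr\le43r$.

For the lower bound, choose $\delta\in(0,\pi/4]$ with $\sin^2\delta=8e^{-r/2}$. For a unit vector $u$, define $\pi_u$ as follows. Draw $y$ uniformly from the circle at angle $\delta$ from $u$, draw a unit vector $v\perp y$ uniformly, and predict
$$\Sigma_v=e^{2r}vv^\top+e^{-r}(I-vv^\top)\in A.$$
This prediction always has loss $-r$.

Any fixed $\Sigma\in A$ has a unit eigenvector $w$ with eigenvalue at least 1, so its loss is at least $\ln\langle w,y\rangle^2$. On the circle, $\langle w,y\rangle=\beta_0+\beta_1\cos t$ with $t$ uniform and $\beta_0^2+\beta_1^2\ge\sin^2\delta$. Jensen's formula for the polynomial $\frac{\beta_1}2\zeta^2+\beta_0\zeta+\frac{\beta_1}2$ gives
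$$E\ln|\beta_0+\beta_1\cos t|\ge\ln\frac{\max(|\beta_0|,|\beta_1|)}2.$$
The expected loss of $\Sigma$ is therefore at least $\ln(\sin^2\delta/8)=-r/2$. Hence $V(\pi_u)\ge r/2$ for every $u$.

Now fix $\phi:A\to[0,1]$. Expand $f(v)=\phi(\Sigma_v)$ in spherical harmonics $f_k$, with norms taken under the uniform probability measure. By the Funk–Hecke formula, averaging over circles at angle $\gamma$ multiplies $f_k$ by the Legendre value $P_k(\cos\gamma)$. Thus, for uniformly random $u$,
$$E_u\mathrm{Var}_{\pi_u}\big(E[\phi\mid y]\big)=\sum_{k\ge1}\|f_k\|^2P_k(0)^2\big(1-P_k(\cos\delta)^2\big).$$
We have $P_k(0)^2\le1/k$, since $P_k(0)=0$ for odd $k$ and $|P_{2j}(0)|=\binom{2j}j4^{-j}$. Also, $P_k(\cos\gamma)$ is a trigonometric polynomial of degree $k$ that is bounded by 1 and equals 1 at $\gamma=0$. Bernstein's inequality then gives $1-P_k(\cos\delta)^2\le2k\delta$. So the sum is at most $2\delta\,\mathrm{Var}f\le\delta/2$.

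By (2) and Cauchy–Schwarz, $E_u\alpha(\pi_u,\phi)\le\sqrt{\delta/8}$. Averaging (4) over $u$ gives $r/2\le C\sqrt{\delta/8}+\varepsilon$. Finally, $\delta\le\frac\pi2\sin\delta\le8e^{-r/4}$, and the result follows as $\varepsilon\to0$. ∎

## 7 Conclusion

We have characterized the losses that reduce to binary classification with linear regret. The optimal ratio is the largest value of $V/\alpha$. Up to a universal factor, it is also the least size of a tight convex relaxation, where the relaxation is local for Bayes transforms and global for coded ones. The constant 1 that Quanting achieves for the median is the case $d=1$ of Grothendieck's constant.

Our reductions are adaptive and have an arbitrarily small additive error, and we have not optimized the number of rounds. The polynomial-time version attains an absolute constant, but not the sharp one. Whether $K_G(d)$ can be approached in polynomial time remains open.
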